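\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\Hu}{\mathcal{H}_u}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}

\title{An averaging proof of the density formula\\ for functional normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference for inverse problems in function space needs approximating measures whose densities with respect to the prior can be computed. Zhao, Lu, Jia and Zhou obtain such measures by composing finite-rank nonlinear perturbations of the identity. They derive measure equivalence and the density formula from the general theory of nonlinear transformations of Gaussian measures. We give a direct proof whose core is a chain of four equalities: average the Cameron--Martin formula over an auxiliary translation, change variables in that translation, and integrate it out. The prior is never decomposed, conditioned or approximated. The proof covers all the flows in the original theorem, including those with discontinuous derivatives. We also point out a misprinted sign in the original statement.
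\end{abstract}

\noindent\textit{Keywords:} functional normalizing flow, Gaussian measure, Cameron--Martin formula, Radon--Nikodym derivative, infinite-dimensional variational inference.

\section{Introduction}

In a Bayesian inverse problem for a partial differential equation, the unknown is a function, and the posterior is specified by its density with respect to a prior \cite{Stuart}. Variational methods approximate the posterior in Kullback--Leibler (KL) divergence \cite{PSSW}, so the approximating measures must have such densities too. In infinite dimensions this is a real restriction, since even a dilation sends a Gaussian prior to a singular measure.

Zhao, Lu, Jia and Zhou \cite{ZLJZ} meet this requirement with functional normalizing flows. Each layer of such a flow displaces its input within a finite-dimensional subspace of the Cameron--Martin space, by an amount that may depend on the whole input. Their main theorem \cite[Theorem~2.3]{ZLJZ} says that the image of the prior is equivalent to the prior, and it gives the Radon--Nikodym (RN) derivative. The literature offers two routes to results of this kind:
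\begin{itemize}
\item \emph{Specialize the general theory.} The proof in \cite{ZLJZ} takes the equivalence from \cite{BogD} and the density from \cite[Corollary~6.6.8]{BogG}, a form of the theorem of Ramer \cite{Ramer} and Kusuoka \cite{Kusuoka}. That theorem involves the Gaussian divergence and a regularized determinant. It is proved by finite-dimensional approximation for contractions, followed by localization. A later variant for trace-class layers \cite[Lemma~2.1]{ZJZ} is also formulated through the Gaussian divergence, and it assumes continuous derivatives.
\item \emph{Split the prior.} One constructs a projection onto the directions of displacement, shows that the two components of a sample are independent, rewrites the map in product coordinates, and changes variables on each fiber. This is the usual treatment of cylindrical maps \cite[Section~10.1]{Ustunel}. It can be adapted to the present setting, and it is the simplest earlier route that we know. Baptista, Hosseini and Hsu \cite[Section~3.2]{BHH} use the related tool of Gaussian conditioning to study layers that depend on finitely many linear functionals.
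\end{itemize}

In this work we show that neither the general theory nor the splitting is needed. We leave the prior intact and perform the change of variables in an auxiliary finite-dimensional translation. The only formulas used are the Cameron--Martin formula for a \emph{constant} shift, whose short proof we recall, and the Euclidean substitution rule, on which both routes above also rest.

The underlying device is to insert a function of unit mass on a group and then exchange the order of integration. We borrow it from Palm theory; see Mecke \cite{Mecke} and the treatment of Neveu's exchange formula in \cite{LT}. The closest precedents are the works of Dinges \cite{Dinges} and of Geman and Horowitz \cite{GH} on random shifts of measure-preserving flows. The latter computes RN derivatives by means of Palm measures. Our contribution is to run this device with the Cameron--Martin weight in place of invariance, which we have not seen done for the Gaussian transformation formula.

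In summary, the proof has three features:
\begin{itemize}
\item It uses no projection, product decomposition or conditional measure, and no Gaussian divergence, regularized determinant, approximation or localization.
\item A single identity gives the equivalence and the density, for all layers at once.
\item It adds no hypothesis. The derivatives need not be continuous or bounded, the layers may depend on infinitely many coordinates, the directions may be arbitrary Cameron--Martin vectors, and the covariance may be degenerate.
\end{itemize}

The paper is arranged as follows. Subsection~\ref{sub:prior} fixes notation and states the two classical formulas. Subsection~\ref{sub:flow} states the theorem and explains the sign. Section~\ref{sec:concl} discusses the scope of the method. The proofs are in the Appendix, Section~\ref{sec:app}.

\section{Density of a Functional Normalizing Flow}

\subsection{Gaussian Prior and Classical Formulas}\label{sub:prior}

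Let $\mu_0=\mathcal N(0,\mathcal C_0)$ be a Gaussian measure on a real separable Hilbert space $\Hu$ with inner product $\langle\cdot,\cdot\rangle$. Let $\lambda_j$ be the positive eigenvalues of $\mathcal C_0$, counted with multiplicity, and let $\phi_j$ be corresponding orthonormal eigenvectors. The Cameron--Martin space $\Hc=\mathcal C_0^{1/2}(\Hu)$ has the inner product
\begin{equation}\label{eq:pair}
\langle u,h\rangle_{\Hc}=\sum_j\lambda_j^{-1}\langle u,\phi_j\rangle\langle h,\phi_j\rangle .
\end{equation}
As usual, for $h\in\Hc$ we keep this notation for every $u\in\Hu$ at which the series converges. Under $\mu_0$ its terms are independent centered Gaussian variables whose variances add up to $\|h\|_{\Hc}^2$, so it converges almost surely and in $L^2(\mu_0)$. Its sum is the measurable linear functional $\widehat h(u)$ through which the pairing is interpreted in \cite{ZLJZ}.

Put
\[
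\rho(u,h)=\exp\Big(-\langle u,h\rangle_{\Hc}-\tfrac12\|h\|_{\Hc}^2\Big).
\]
Let $h,k\in\Hc$, and suppose that $\langle u,h\rangle_{\Hc}$ and $\langle u,k\rangle_{\Hc}$ are defined. Expanding $\|h+k\|_{\Hc}^2$ gives
\begin{equation}\label{eq:cocycle}
\rho(u,h+k)=\rho(u,h)\,\rho(u+h,k).
\end{equation}

\begin{lemma}[Cameron--Martin formula \cite{CM}]\label{lem:CM}
For every $h\in\Hc$ and every Borel function $g\ge0$ on $\Hu$,
\begin{equation}\label{eq:CM}
\int g(u+h)\,\rho(u,h)\,\mu_0(du)=\int g\,d\mu_0 .
\end{equation}
\end{lemma}

The second formula is the Euclidean substitution rule \cite[Theorem~7.26]{Rudin}. Let $E$ be a finite-dimensional real vector space with a Lebesgue measure, and let $\psi:E\to E$ be a bijection that is differentiable at every point. Then, for every Borel function $\varphi\ge0$ on $E$,
\begin{equation}\label{eq:subst}
\int_E\varphi(k)\,dk=\int_E\varphi(\psi(h))\,|\det D\psi(h)|\,dh .
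\end{equation}
For continuously differentiable layers, such as the four families constructed in \cite{ZLJZ}, we need only the familiar case of a $C^1$ diffeomorphism.

\subsection{Measure Equivalence in Function Space}\label{sub:flow}

The following is \cite[Theorem~2.3]{ZLJZ}, with one sign corrected. The network parameters are fixed and omitted from the notation. The determinant ${\det}_1$ is recalled in Subsection~\ref{sub:det}.

\begin{theorem}\label{thm:main}
For $n=1,\dots,N$, let $f^{(n)}=I+\F^{(n)}$, where $\F^{(n)}:\Hu\to\Hu$ satisfies the following conditions:
\begin{itemize}
\item The image of $\F^{(n)}$ lies in $\Hc$.
\item The image of $\F^{(n)}$ spans a finite-dimensional space.
\item The map $f^{(n)}$ is a bijection of $\Hu$.
\item At every $u\in\Hu$, the Fr\'echet derivative $D\F^{(n)}(u)$ exists and has no eigenvalue in $(-\infty,-1]$.
\end{itemize}
Put $f=f^{(N)}\circ\cdots\circ f^{(1)}$ and $\mu_f=\mu_0\circ f^{-1}$. Then $\mu_f$ and $\mu_0$ are equivalent, and for $\mu_0$-almost every $u$,
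\begin{equation}\label{eq:main}
\frac{d\mu_f}{d\mu_0}(f(u))=\prod_{n=1}^N\big|{\det}_1\big(Df^{(n)}(u_{n-1})\big)\big|^{-1}
\exp\Big(\tfrac12\|f(u)-u\|_{\Hc}^2+\langle u,f(u)-u\rangle_{\Hc}\Big),
\end{equation}
where $u_0=u$ and $u_n=f^{(n)}(u_{n-1})$.
\end{theorem}

In \cite{ZLJZ} the last term is printed as $\langle u,u-f(u)\rangle_{\Hc}$. This is a misprint: the sign in \eqref{eq:main} appears in the next-to-last line of the computation there, and again in \cite[Lemma~2.1]{ZJZ}. A translation shows that the correction is necessary.

\begin{example}
Let $N=1$ and $f(u)=u+h$ with $0\ne h\in\Hc$. All four conditions hold. With the opposite sign, the density at $v=u+h$ would be $\exp\big(\frac32\|h\|_{\Hc}^2-\langle v,h\rangle_{\Hc}\big)$. The integral of this function against $\mu_0$ is $\exp(2\|h\|_{\Hc}^2)\neq1$.
\end{example}

For a posterior $\mu$ with $d\mu/d\mu_0=Z^{-1}e^{-\Phi}$, taking logarithms in \eqref{eq:main} gives the variational objective
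\begin{align*}
D_{\mathrm{KL}}(\mu_f\|\mu)=\ln Z+\mathbb E_{\mu_0}\Big[&\Phi(f(u))+\tfrac12\|f(u)-u\|_{\Hc}^2+\langle u,f(u)-u\rangle_{\Hc}\\
&-\sum_{n=1}^N\ln\big|{\det}_1\big(Df^{(n)}(u_{n-1})\big)\big|\Big].
\end{align*}

\section{Conclusion}\label{sec:concl}

The density formula for a functional normalizing flow follows from the formula for a constant shift by one finite-dimensional substitution. The averaging step uses the prior only through \eqref{eq:cocycle} and \eqref{eq:CM}, so it applies equally to any other prior with a positive, jointly measurable weight satisfying these two identities along the directions of displacement. The method does need a Lebesgue measure on those directions. It therefore does not replace the Ramer--Kusuoka theory for layers of infinite rank, such as those considered in \cite{ZJZ}.

\section{Appendix}\label{sec:app}

\subsection{Determinant of a Finite-Rank Perturbation}\label{sub:det}

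\begin{definition}
For a finite-rank linear operator $K$ on $\Hu$ with range $R$, set ${\det}_1(I+K)=\det\big((I+K)|_R\big)$.
\end{definition}

This is the definition used in \cite{ZLJZ}. If $E\supset R$ is any finite-dimensional subspace, then $I+K$ maps each of $E$ and $R$ into itself and induces the identity on $E/R$. Hence
\begin{equation}\label{eq:det}
{\det}_1(I+K)=\det\big((I+K)|_E\big).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Let $E\subset\Hc$ be the finite-dimensional span of the images of all the $\F^{(n)}$. We may assume $E\ne\{0\}$, since otherwise $f=I$. The map $f$ is a differentiable bijection, and
\[
T(u):=f(u)-u=\sum_{n=1}^N\F^{(n)}(u_{n-1})\in E .
\]
The points $u$ at which \eqref{eq:pair} converges for every $h$ in a basis of $E$ form a Borel linear subspace $X_0\supset E$ of full measure. The weight $\rho$ is defined and Borel on $X_0\times E$. All integrals in $u$ below are over $X_0$, and those in $h$ or $k$ are over $E$.

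\medskip\noindent\textbf{Step 1: The Jacobian.}
Each $D\F^{(n)}(u)$ takes values in $E$, because $E$ is closed. By the chain rule and \eqref{eq:det},
\begin{equation}\label{eq:J}
J(u):=\big|\det\big(Df(u)|_E\big)\big|=\prod_{n=1}^N\big|{\det}_1\big(Df^{(n)}(u_{n-1})\big)\big| .
\end{equation}
We have $J>0$, since $-1$ is never an eigenvalue of $D\F^{(n)}$. Also $J$ is Borel, since the entries of $Df(u)|_E$ are pointwise limits of continuous difference quotients.

For fixed $u$, consider the map
\[
\psi_u:E\to E,\qquad \psi_u(h)=f(u+h)-u=h+T(u+h).
\]
It is injective because $f$ is. It is surjective because, for $k\in E$, the solution of $f(v)=u+k$ satisfies $v-u=k-T(v)\in E$. It is differentiable, with $|\det D\psi_u(h)|=J(u+h)$. Thus \eqref{eq:subst} applies to $\psi_u$.

\medskip\noindent\textbf{Step 2: Averaging.}
Put $\Lambda(u)=J(u)\rho(u,T(u))$ on $X_0$, and $\Lambda=1$ elsewhere. Fix any Borel probability density $p$ on $E$. Let $g\ge0$ be a Borel function on $\Hu$, and write $G=(g\circ f)\,\Lambda$. Then
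\begin{equation}\label{eq:key}
\begin{aligned}
\int g\,d\mu_0
&=\iint g(u+k)\,\rho(u,k)\,p(k)\,dk\,\mu_0(du)\\
&=\iint G(u+h)\,p\big(h+T(u+h)\big)\,\rho(u,h)\,dh\,\mu_0(du)\\
&=\iint G(u)\,p\big(h+T(u)\big)\,dh\,\mu_0(du)\\
&=\int G\,d\mu_0 .
\end{aligned}
\end{equation}
All integrands are nonnegative and Borel, so Tonelli's theorem allows either order of integration. The four equalities are justified as follows.
\begin{enumerate}
\item Apply \eqref{eq:CM} for each $k$, and use $\int p=1$.
\item For each $u$, substitute $k=\psi_u(h)$. Then $u+k=f(u+h)$ and $dk=J(u+h)\,dh$, while \eqref{eq:cocycle} gives $\rho(u,k)=\rho(u,h)\,\rho(u+h,T(u+h))$.
\item For each $h$, apply \eqref{eq:CM} to the function $v\mapsto G(v)\,p(h+T(v))$.
\item For each $u$, the translate $h\mapsto p(h+T(u))$ has integral $1$.
\end{enumerate}

\noindent\textbf{Step 3: The density.}
We first check that $f^{-1}$ is Borel. Let $C\subset\Hu$ be closed, and put $C_m=\{u\in C:\|T(u)\|\le m\}$ for $m\in\mathbb N$. Suppose that $x_j\in C_m$ and $f(x_j)\to v$. Since $E$ is finite-dimensional, $T(x_j)$ converges along a subsequence. Along it, $x_j=f(x_j)-T(x_j)$ converges to some $x\in C_m$, and $f(x)=v$. So each $f(C_m)$ is closed, and $f(C)=\bigcup_mf(C_m)$ is Borel, as required.

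Hence $r=1/(\Lambda\circ f^{-1})$ is a Borel function with values in $(0,\infty)$. For a Borel set $A$, take $g=\mathbf 1_A\,r$ in \eqref{eq:key}. Then $G=\mathbf 1_A\circ f$, so
\[
\int_A r\,d\mu_0=\mu_f(A).
\]
Thus $\mu_f$ has the strictly positive density $r$ with respect to $\mu_0$, and the two measures are equivalent. Finally $r(f(u))=1/\Lambda(u)$, which for $u\in X_0$ is \eqref{eq:main}, by \eqref{eq:J}.
\end{proof}

\begin{remark}
The spectral condition was used only to obtain $J>0$. It is therefore enough to exclude the single eigenvalue $-1$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:CM}}

We recall the standard argument for completeness; see also \cite[Section~2.4]{BogG}.

\begin{proof}
Let $a\in\Hu$. By \eqref{eq:pair}, the variables $\langle u,a\rangle$ and $\langle u,h\rangle_{\Hc}$ are centered and jointly Gaussian under $\mu_0$. Their variances are $\langle\mathcal C_0a,a\rangle$ and $\|h\|_{\Hc}^2$, and their covariance is $\langle h,a\rangle$. Therefore
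\[
\int e^{i\langle u,a\rangle-\langle u,h\rangle_{\Hc}}\,\mu_0(du)
=\exp\Big(-\tfrac12\langle\mathcal C_0a,a\rangle-i\langle h,a\rangle+\tfrac12\|h\|_{\Hc}^2\Big).
\]
Multiplying by $\exp\big(i\langle h,a\rangle-\frac12\|h\|_{\Hc}^2\big)$ gives \eqref{eq:CM} for $g=e^{i\langle\cdot,a\rangle}$. The two sides of \eqref{eq:CM} thus integrate $g$ against finite Borel measures on $\Hu$ with the same Fourier transform, and such measures coincide.
\end{proof}

\end{document}
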